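# The Exact Price of Robust Simple Regret in the Sequential Task Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm with low cumulative regret (CR) collects little data on inferior arms. This is costly when the data are used to choose a fixed policy for a second task whose mean rewards may have shifted. Xu, Zhang and Murphy (2024) measured the cost by **robust simple regret** ($\widetilde{\mathrm{SR}}$) and showed that, for some shift radius, $\widetilde{\mathrm{SR}}\cdot\sqrt{\mathrm{CR}}=\Omega(1)$ in the worst case.

We prove that this trade-off holds at almost every instance where no policy stays optimal under all shifts, and we find its exact constant for Gaussian rewards. The constant is given by an optimal transport problem, and one algorithm attains it at all these instances simultaneously. Without contexts, the result covers every compact set of shifts. For $L_1$ shifts of radius $\Delta$, with $S$ contexts and $K$ arms, the constant is at most $2\sqrt{\Delta\ln K}$. We also determine its minimax counterpart, which has the much larger order $\sqrt{\Delta SK\ln(2S)}$.

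## 1 Introduction

Cumulative regret rewards an algorithm for abandoning inferior arms early. If the environment later changes, some of those arms may become optimal, and a policy that is deployed without further learning has to hedge among them. The right hedge depends on how inferior they were, which a regret-minimizing algorithm measures poorly.

Xu, Zhang and Murphy (2024, Section 5) formalize this problem with two tasks.

1. **Task one:** The agent plays a contextual bandit for $T$ rounds and incurs cumulative regret.
2. **Task two:** The agent commits to a policy, and an adversary shifts the mean rewards within a known set. The robust simple regret is the policy's worst-case regret minus the smallest achievable worst-case regret.

Their Theorem 3 states that, for an $L_1$ ball of some radius,

$$\inf_{\text{Algorithm}}\ \sup_{\text{Instance}}\ \mathbb E[\widetilde{\mathrm{SR}}]\sqrt{\mathbb E[\mathrm{CR}]}=\Omega(1).\tag{1}$$

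They give bounds of the same form for changes of policy class and of reward mapping. They leave open the dependence of such bounds on the numbers of contexts and arms, and ask for an instance-dependent measure of the trade-off. We answer both questions for shifts in the rewards.

**Worst-case and typical instances.** Consider the objective $\mathrm{CR}+T'\cdot\mathrm{SR}$, where SR is simple regret and $T'$ is the length of task two, and take $T=T'$. For the changes of policy class and reward mapping in that paper, the minimax value has order $T^{2/3}$, but the difficulty comes from near-ties. At a fixed instance with unique optimal policies, exploring for $\ln^2T$ rounds and then committing costs only $O(\ln^2T)$. We show that no such escape exists for robust simple regret.

**Main contribution.**

1. We define a constant $\kappa(\theta)$ for an instance $\theta$. Outside a null set of instances, no algorithm can keep $\mathbb E[\mathrm{CR}+T'\widetilde{\mathrm{SR}}]$ asymptotically below $3(\kappa(\theta)T'/2)^{2/3}$ (Theorem 1).
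2. A single algorithm attains this value, including the constant (Theorem 2).
3. For $L_1$ shifts, the worst-case exploration cost of robust simple regret $\epsilon$ has order $\Delta SK\ln(2S)/\epsilon^2$ (Theorem 3).

Square-root trade-offs are known for estimation. Simchi-Levi and Wang (2023) treat two arms, and Ma, Cai and Wei (2026) characterize the trade-off up to constants for confidence intervals of linear functionals. Jiang, Tang and Zhang (2026) obtain tight regret rates for commitment under reward shifts, against a clairvoyant benchmark. Qin and Russo (2024) obtain exact instance-dependent constants for selecting the best arm, where errors decay exponentially. These results concern other losses and do not determine either constant studied here.

Our main message is that *hedging against a shift requires polynomially many exploratory samples even when all gaps are large, and the cost of those samples can be computed exactly.*

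## 2 Problem Setup

**Notations.** We write $e_a$ for a standard basis vector and $\sigma\circ z$ for a coordinatewise product. The vector $Z$ is standard Gaussian in $\mathbb R^K$, and $\varphi,\Phi$ are the standard normal density and distribution function. The letters $c,C$ denote positive universal constants. "Almost every" refers to Lebesgue measure.

**Two-task contextual bandit.** There are $S$ contexts, drawn independently and uniformly, and $K\ge2$ arms. An instance is $\theta\in[0,1]^{S\times K}$, with rows $\theta_x$. Pulling arm $a$ in context $x$ returns an independent $N(\theta_{x,a},1)$ reward. An algorithm, possibly randomized, plays for $T$ rounds and then outputs a distribution $\hat\pi_x$ over arms for each context. If it pulls $(x,a)$ a total of $N_{x,a}$ times, then

$$\mathrm{CR}=\sum_{x,a}\big(\max_b\theta_{x,b}-\theta_{x,a}\big)N_{x,a}.$$

In task two, the mean vector in context $x$ may be any element of $\theta_x+U$, where $U\subset\mathbb R^K$ is known, nonempty and compact. Xu et al. use $U_\Delta=\{u:\|u\|_1\le\Delta\}$. As in their Proposition 2, shifted means are not clipped to $[0,1]$.

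**Definition 1** (Robust simple regret). For $\mu\in\mathbb R^K$ and a distribution $\pi$ over arms, let

$$W_\mu(\pi)=\max_{u\in U}\max_a\ \langle e_a-\pi,\mu+u\rangle,\qquad V(\mu)=\min_\pi W_\mu(\pi).$$

The robust simple regret is $\widetilde{\mathrm{SR}}=\max_xW_{\theta_x}(\hat\pi_x)-\max_xV(\theta_x)$.

Both $W_\mu(\pi)$ and $V(\mu)$ are $2$-Lipschitz in $\mu$ for the sup norm. Also, $V(\mu)=0$ exactly when some arm is optimal under every shift.

**The hedging game.** Let $h(v)=\max_{u\in U}\langle u,v\rangle$. For distributions $\pi,q$ over arms, put

$$M_\mu(\pi,q)=\langle q-\pi,\mu\rangle+\sum_aq_a\,h(e_a-\pi).$$

Then $W_\mu(\pi)=\max_qM_\mu(\pi,q)$. The payoff is continuous, convex in $\pi$ and linear in $q$. Hence saddle points exist, and they form a product set. At a saddle point, $q$ is the law of the arm that the adversary makes optimal. Such games are familiar from treatment choice under partial identification (Manski, 2007; Stoye, 2007).

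**Definition 2** (Regular instance). An instance is regular if the means within each context are distinct, a unique context $x^*$ maximizes $V(\theta_x)$, and the game at $\theta_{x^*}$ has a unique saddle point.

**Proposition 1.** *If $S=1$, then for every $U$ almost every instance is regular. If $U=U_\Delta$, then for every $S$ almost every instance with $\max_xV(\theta_x)>0$ is regular.*

## 3 Instance-Dependent Lower Bound

Fix a regular instance. Let $q$ be the adversary's strategy in context $x^*$, and let $g_a$ be the task-one gap of arm $a$ there. For $\sigma\in(0,\infty)^K$, define

$$\Psi_q(\sigma)=\max\big\{\mathbb E[\sigma_AZ_A]:\ A\text{ is coupled with }Z\text{ and has law }q\big\}.$$

This optimal transport value appears in discrete choice theory as a generalized entropy (Galichon and Salanié, 2022).

**Definition 3** (Trade-off constant).

$$\kappa(\theta)=\inf_{\sigma\in(0,\infty)^K}\Psi_q(\sigma)\Big(\sum_a\frac{g_a}{\sigma_a^2}\Big)^{1/2},\qquad \Gamma(\theta)=3\Big(\frac{\kappa(\theta)}2\Big)^{2/3}.$$

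Here $\sigma_a$ is the standard error left on arm $a$, and $g_a/\sigma_a^2$ is the regret paid to reach it.

**Theorem 1.** *Let $T'_j\to\infty$. Take any sequence of algorithms, with any horizons, and put*

$$J_j(\theta)=(T_j')^{-2/3}\ \mathbb E_\theta\big[\mathrm{CR}+T'_j\,\widetilde{\mathrm{SR}}\big].$$

*Then $\limsup_jJ_j(\theta)\ge\Gamma(\theta)$ for almost every regular $\theta$. Moreover, $\liminf_j\int_EJ_j\ge\int_E\Gamma$ for every measurable set $E$ of regular instances.*

The following form is closer to (1).

**Corollary 1.** *Let $R_T\to\infty$, and take any algorithm for each horizon $T$. For almost every regular $\theta$ at which both factors are finite,*

$$\Big(\limsup_T\sqrt{R_T}\ \mathbb E_\theta[\widetilde{\mathrm{SR}}]\Big)\Big(\limsup_T\sqrt{\mathbb E_\theta[\mathrm{CR}]/R_T}\Big)\ge\kappa(\theta).$$

**Proposition 2.** *Let $\theta$ be regular.*

1. *For every $U$, $\kappa(\theta)>0$ if and only if $V(\theta_{x^*})>0$.*
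2. *For $U=U_\Delta$ and two arms with gap $g<\Delta$,*
$$\kappa(\theta)=\sqrt g\ \varphi\Big(\Phi^{-1}\Big(\frac{\Delta+g}{2\Delta}\Big)\Big).$$
3. *For $U=U_\Delta$, $\kappa(\theta)\le2\sqrt{\Delta\ln K}$. If all nonzero gaps lie in $(\frac{\Delta}{4K},\frac{\Delta}{2K})$, then $\kappa(\theta)\ge c\sqrt{\Delta\ln K}$.*

**Discussion.** Suppose the algorithm has logarithmic regret at each instance, as UCB does. At almost every regular instance that needs a hedge, its robust simple regret is then at least of order $1/\sqrt{\ln T}$ for infinitely many $T$. This holds however the data are analyzed. Regret $O(\sqrt T)$ likewise forces order $T^{-1/4}$.

### 3.1 Lower bound construction

A robust policy equalizes its regret across the arms in the support of $q$. Estimation errors break this equality, and the adversary picks the arm where the error hurts most. The loss is therefore linear in the error, even far from any tie between means. It is governed by

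$$\ell_q(v)=\max_av_a-\langle q,v\rangle=\sum_aq_a\big(\max_bv_b-v_a\big).$$

We perturb the instance by a small Gaussian vector. Under any adaptive design the posterior is Gaussian, so the learner controls only the standard errors $\sigma$ and a bias $b$. After rescaling, its expected cost is at least, up to a vanishing term,

$$F(\sigma,b)=\sum_ag_a\sigma_a^{-2}+\mathbb E\,\ell_q(\sigma\circ Z+b).\tag{2}$$

The infimum of $F$ is $\Gamma$. The passage from local averages to almost every instance follows Le Cam's treatment of superefficiency (see van der Vaart, 1998, Chapter 8).

## 4 Optimal Level of Exploration

The lower bound suggests estimating $F$ and implementing its minimizer. Put $\delta=T'^{-1/3}$ and $r=\delta^{1/4}$.

1. **Pilot.** Play uniformly for $\lceil1/\delta\rceil$ rounds, and let $\tilde\theta$ be the sample means. Let $\hat x$ maximize $V(\tilde\theta_x)$. Form $\tilde F$ from (2), using the gaps and a saddle point of $\tilde\theta_{\hat x}$.
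2. **Plan.** Let $\omega$ be the $L_1$ diameter of the set of saddle points of all vectors within sup distance $2r$ of $\tilde\theta_{\hat x}$. Put
$$B=\max\big\{1,\ \min\{\ln(1/\delta),\,(\delta^2T)^{1/4},\,\omega^{-1/2}\}\big\}.$$
Choose $(\sigma,b)$ minimizing $\tilde F$ on $[1/B,B]^K\times[-B,B]^K$.
3. **Explore.** In context $\hat x$, collect $n_a=\lceil(\delta\sigma_a)^{-2}\rceil$ fresh rewards from each arm, with averages $\bar Y_a$. In all other rounds, play the best arm under $\tilde\theta$.
4. **Commit.** In context $\hat x$, output a minimizer of $W_{\hat\mu}$, where $\hat\mu=\bar Y-\delta b$. In every other context, output a minimizer of $W_{\tilde\theta_x}$.

If a step cannot be completed, the algorithm acts arbitrarily.

**Theorem 2.** *Suppose $T'\to\infty$, $T/T'^{2/3}\to\infty$ and $\ln T=O(\ln T')$. At every regular instance, this algorithm satisfies*

$$\mathbb E_\theta\big[\mathrm{CR}+T'\,\widetilde{\mathrm{SR}}\big]\le\big(\Gamma(\theta)+o(1)\big)T'^{2/3}.$$

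*In particular, $\mathbb E_\theta[\widetilde{\mathrm{SR}}]\sqrt{\mathbb E_\theta[\mathrm{CR}]}\le\kappa(\theta)+o(1)$.*

To leading order, all exploration goes to one context. The bias also matters. With two arms, setting $b=0$ replaces the constant in Proposition 2 by $\sqrt g\,\varphi(0)$, which is worse by an unbounded factor as $g\to\Delta$. Bias adjustments are known to arise in local asymptotic minimax estimation of nonsmooth parameters (Song, 2014). Here the bias and the sampling design are optimized together.

## 5 Minimax Lower Bound

For $U_\Delta$, the bound on $\kappa$ is independent of $S$ and grows very slowly with $K$. The worst case behaves differently.

**Theorem 3.** *Let $U=U_\Delta$ with $0<\Delta\le1/2$, and put $D=\Delta SK\ln(2S)$.*

*(a) If an algorithm has $\sup_\theta\mathbb E_\theta[\widetilde{\mathrm{SR}}]\le\epsilon\le2^{-13}\Delta$, then*

$$\sup_\theta\mathbb E_\theta[\mathrm{CR}]\ge cD/\epsilon^2.$$

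*(b) Let $0<\epsilon\le1/2$, $\Lambda=\ln(SK/\epsilon)$ and $T\ge CSK\Lambda/\epsilon^2$. There is an algorithm that satisfies, at every instance,*

$$\mathbb E_\theta[\widetilde{\mathrm{SR}}]\le C\epsilon,\qquad\mathbb E_\theta[\mathrm{CR}]\le C\Big(\frac D{\epsilon^2}+\frac{SK\Lambda}\epsilon+\sqrt{SKT}\Big).$$

*Both parts also hold for Bernoulli rewards.*

Take $T=T'\to\infty$ and $\epsilon=(D/T)^{1/3}$. The minimax value of $\mathbb E[\mathrm{CR}+T\,\widetilde{\mathrm{SR}}]$ is then $\Theta(D^{1/3}T^{2/3})$, with universal constants. At each regular instance, Theorem 2 achieves at most $(3+o(1))(\Delta\ln K)^{1/3}T^{2/3}$. The supremum over regular instances and the limit in $T$ therefore cannot be exchanged.

The hard instances have many tied *decoy* arms, with the gaps shown below. In about half of the contexts, one decoy is marked and is slightly better than the others.

| Context | Best arm | Marked decoy | Unmarked decoys | Remaining arms |
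|---|---|---|---|---|
| Plain | $0$ | none | $\Delta/2$ | $\Delta$ |
| Marked | $0$ | $\Delta/2-\eta$ | $\Delta/2$ | $\Delta$ |

A good policy must give extra weight to every marked decoy, and it cannot afford to do so for all decoys. The search within a context costs order $\Delta K/\eta^2$. The factor $\ln(2S)$ appears because the search must succeed in every context.

## 6 Discussion

The bound (1) can be strengthened in two directions. It holds at almost every instance that needs a hedge, with constant $\kappa(\theta)$, and in the worst case the constant of the trade-off grows to order $\sqrt{\Delta SK\ln(2S)}$. Matching algorithms show that the first constant is exact and the second has the right order.

**Limitations.** The exact constant is proved for Gaussian rewards, and the convergence in Theorem 2 is not uniform over instances. For general $U$ with several contexts, uniqueness of the worst context is an assumption. The two parts of Theorem 3 match up to constants when $D/\epsilon^2$ is the leading term in (b).

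## A Proof of Proposition 1

**Lemma 1.** *If $(\pi,q)$ and $(\pi',q')$ are saddle points at $\mu$ and $\mu'$, then*

$$\langle q-\pi',\mu'-\mu\rangle\le V(\mu')-V(\mu)\le\langle q'-\pi,\mu'-\mu\rangle.$$

*Proof.* We have $V(\mu')\le M_{\mu'}(\pi,q')=M_\mu(\pi,q')+\langle q'-\pi,\mu'-\mu\rangle$ and $M_\mu(\pi,q')\le V(\mu)$. Exchanging $\mu$ and $\mu'$ gives the other inequality. ∎

**Uniqueness of the saddle point.** Comparing the two ends of Lemma 1 gives

$$\langle(\pi'+q')-(\pi+q),\ \mu'-\mu\rangle\ge0.$$

On a line parallel to $e_a$, every value of $\pi_a+q_a$ at one point is therefore at most every value at a later point. So this quantity takes more than one value at only countably many points of the line. By Fubini's theorem, $\pi+q$ is unique for almost every $\mu$. Since the saddle points form a product set, $\pi$ and $q$ are then both unique. This proves the first claim.

The saddle-point correspondence has a closed graph and compact range. At a point of uniqueness, saddle points of nearby vectors thus converge to $(\pi,q)$. Lemma 1 then shows that $V$ is differentiable there, with gradient $q-\pi$.

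**The $L_1$ ball.** Here $h(e_a-\pi)=\Delta(1-\pi_a)$. Writing $g$ for the gaps of $\mu$, we get $M_\mu(\pi,q)=\Delta+\langle\pi-q,g\rangle-\Delta\langle\pi,q\rangle$, and

$$W_\mu(\pi)=\Delta+\langle\pi,g\rangle-s(\pi),\qquad s(\pi):=\min_a(g_a+\Delta\pi_a)\in[0,\Delta].\tag{3}$$

A pair $(\pi,q)$ is a saddle point if and only if

$$\operatorname{supp}q\subset\arg\min_a(g_a+\Delta\pi_a),\qquad\operatorname{supp}\pi\subset\arg\min_a(g_a-\Delta q_a).\tag{4}$$

The second minimum is at most $0$. Hence $g_a\le\Delta q_a$ on the support of $\pi$, and

$$\sum_{a:\pi_a>0}g_a\le\Delta.\tag{5}$$

Suppose $\{V=v\}$ has positive measure for some $v>0$. The gradient of a Lipschitz function vanishes almost everywhere on a level set. So some $\mu$ in this set has distinct coordinates and $q=\pi$. By (4), $g$ is constant on their common support, which must be a single arm $a$. Then $V(\mu)=M_\mu(e_a,e_a)=0$, a contradiction.

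Thus positive level sets are null. By Fubini's theorem, so is $\{V(\theta_x)=V(\theta_y)>0\}$ for $x\ne y$. This proves the second claim. ∎

## B Proof of Proposition 2

**Lemma 2.** *$\Psi_q(\sigma)=\inf_b\mathbb E\,\ell_q(\sigma\circ Z+b)$, and $\inf_{\sigma,b}F(\sigma,b)=\Gamma$.*

*Proof.* The first identity is Kantorovich duality, which we verify directly. For any coupling, $\max_a(\sigma_aZ_a+b_a)\ge\sigma_AZ_A+b_A$. Taking expectations gives $\mathbb E\,\ell_q(\sigma\circ Z+b)\ge\mathbb E[\sigma_AZ_A]$.

For the reverse inequality, send $b_a\to-\infty$ outside the support of $q$. The remaining function of $b$ is convex, differentiable, and coercive modulo constant vectors. At a minimizer, the first-order condition says that $A=\arg\max_a(\sigma_aZ_a+b_a)$ has law $q$. This coupling gives equality.

For the second identity, replace $(\sigma,b)$ by $(t\sigma,tb)$ and use

$$\inf_{t>0}\,(\alpha t^{-2}+\beta t)=3(\beta\sqrt\alpha/2)^{2/3},\qquad\alpha,\beta\ge0.\tag{6}$$

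∎

**Part 1.** Fix an arm $a$. Let $A=a$ when $Z_a$ lies in its upper tail of probability $q_a$. Otherwise choose among the remaining arms in proportion to $q$, using independent randomness. This coupling gives $\Psi_q(\sigma)\ge\sigma_a\varphi(\Phi^{-1}(q_a))$, so

$$\kappa\ge\sqrt{g_a}\,\varphi(\Phi^{-1}(q_a)).$$

If $V>0$, then $q$ is not a point mass, because $M_\mu(e_a,e_a)=0$. Some arm then has $g_a>0$ and $0<q_a<1$, so $\kappa>0$.

If $V=0$, some arm $a$ is optimal under every shift, and $(e_a,e_a)$ is a saddle point. By uniqueness $q=e_a$, so $\Psi_q=0$.

**Part 2.** Let arm 2 be suboptimal. Condition (4) gives $q_2=(\Delta+g)/(2\Delta)$. We have

$$\mathbb E[\sigma_AZ_A]=\mathbb E\big[(\sigma_2Z_2-\sigma_1Z_1)\mathbf 1\{A=2\}\big].$$

This is maximized by an upper tail event, with value $\sqrt{\sigma_1^2+\sigma_2^2}\,\varphi(\Phi^{-1}(q_2))$. The infimum defining $\kappa$ is approached as $\sigma_1\to0$.

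**Part 3.** By (4), an arm with $q_a>0=\pi_a$ has $g_a=s(\pi)\le\Delta$. There is at most one such arm, since the means are distinct. With (5), the gaps on the support of $q$ sum to at most $2\Delta$.

Take $\sigma_a=1$ on this support and let $\sigma_a\to\infty$ elsewhere. Since $\Psi_q(\sigma)\le\mathbb E\max_aZ_a\le\sqrt{2\ln K}$, the upper bound follows.

For the lower bound, let $\bar g$ be the average gap over all $K$ arms. The pair

$$\pi_a=\frac1K+\frac{\bar g-g_a}\Delta,\qquad q_a=\frac1K-\frac{\bar g-g_a}\Delta$$

satisfies (4), and all its entries are at least $1/(2K)$. We may therefore let $A=\arg\max_aZ_a$ with probability $1/2$, and otherwise choose $A$ independently of $Z$ so that its overall law is $q$. This gives

$$\Psi_q(\sigma)\ge\frac{\sum_a\sigma_a}{2K}\,\mathbb E\max_aZ_a.$$

Hölder's inequality over the suboptimal arms gives $(\sum\sigma_a)^2\sum\sigma_a^{-2}\ge(K-1)^3$. Their gaps exceed $\Delta/(4K)$, and $\mathbb E\max_aZ_a\ge c\sqrt{\ln K}$. The claim follows. ∎

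## C Proof of Theorem 1 and Corollary 1

Put $\delta=(T'_j)^{-1/3}$ and $\mathcal L=\delta^2\mathrm{CR}+\delta^{-1}\widetilde{\mathrm{SR}}$, so that $J_j=\mathbb E_\theta\mathcal L$. Fix positive integers $H,\tau$, and define $f_j(\theta)=\mathbb E_\theta\min\{H,\mathcal L\}$ for all $\theta\in\mathbb R^{S\times K}$.

**Step 1: the local loss.** Fix a regular $\theta$, with its $x^*$, $q$ and $g$. Run the algorithm on $\theta'=\theta+\delta\xi$, where $\xi$ has independent $N(0,\tau^2)$ entries. Let $g'$ and $q'$ be the gaps and an optimal adversary strategy at $\mu'=\theta'_{x^*}$.

Fix $\alpha\in(0,1)$. By the continuity shown in Appendix A, with probability tending to one, $x^*$ is still the worst context, $g'\ge(1-\alpha)g$ and $q'\ge(1-\alpha)q$. On this event, writing $\hat\pi$ for $\hat\pi_{x^*}$,

$$\widetilde{\mathrm{SR}}\ge W_{\mu'}(\hat\pi)-M_{\mu'}(\hat\pi,q')=\ell_{q'}(v)\ge(1-\alpha)\ell_q(v),$$

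where $v_a=\mu'_a+h(e_a-\hat\pi)$. Consequently $\mathcal L\ge(1-\alpha)X$, where

$$X=\sum_ag_a\delta^2N_{x^*,a}+\ell_q(\xi_{x^*}+\beta),\qquad\beta_a=\frac{\theta_{x^*,a}+h(e_a-\hat\pi)}\delta.$$

**Step 2: the posterior.** Condition on the history and on the algorithm's internal randomness. This fixes $\beta$ and the counts. The sampling rule contributes no factor depending on $\xi$ to the likelihood. So the coordinates of $\xi_{x^*}$ are independent Gaussians, with variances $\sigma_a^2$ given by $\sigma_a^{-2}=\tau^{-2}+\delta^2N_{x^*,a}$.

Thus, for some fixed vector $b$, the conditional law of $X$ is that of

$$\sum_ag_a(\sigma_a^{-2}-\tau^{-2})+\ell_q(\sigma\circ Z+b).$$

By Lemma 2, its mean is at least $\Gamma(\theta)-K\tau^{-2}$. It differs from its value $x_0$ at $Z=0$ by at most $\Xi=2\tau\|Z\|_\infty$.

If $x_0\le H/2$, truncation at $H$ lowers the mean by at most $\mathbb E(\Xi-H/2)_+$. If $x_0>H/2$, then $\min\{H,X\}\ge H/2-\Xi$. In both cases the conditional mean of $\min\{H,X\}$ is at least

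$$\gamma_{H,\tau}(\theta):=\min\big\{\Gamma(\theta)-K\tau^{-2}-\mathbb E(\Xi-H/2)_+,\ \ H/2-\mathbb E\,\Xi\big\}.$$

Since $0\le\min\{H,X\}\le H$ and $\alpha$ is arbitrary,

$$\liminf_j\ \mathbb E_\xi f_j(\theta+\delta\xi)\ge\gamma_{H,\tau}(\theta).\tag{7}$$

**Step 3: removing the perturbation.** Let $E$ be a measurable set of regular instances. Translation is continuous in $L^1$, so

$$\Big|\int_E\mathbb E_\xi f_j(\theta+\delta\xi)\,d\theta-\int_Ef_j\Big|\le H\,\mathbb E_\xi\operatorname{vol}\big(E\,\triangle\,(E+\delta\xi)\big)\to0.$$

Fatou's lemma and (7) give $\liminf_j\int_Ef_j\ge\int_E\gamma_{H,\tau}$. Since $f_j\le H$, the reverse Fatou lemma gives $\int_E\limsup_jf_j\ge\int_E\gamma_{H,\tau}$. As $E$ is arbitrary, $\limsup_jf_j\ge\gamma_{H,\tau}$ at almost every regular instance.

Finally $J_j\ge f_j$, and $\gamma_{H,\tau}$ increases to $\Gamma-K\tau^{-2}$ as $H\to\infty$. Letting $H\to\infty$ and then $\tau\to\infty$ proves both claims of Theorem 1.

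**The corollary.** Write $A_1$ and $A_2$ for its first and second factors. Apply Theorem 1 with $T'=t^3R_T^{3/2}$, for every positive rational $t$. Outside one null set, $A_2^2t^{-2}+A_1t\ge\Gamma(\theta)$ for all these $t$. By (6), $A_1A_2\ge\kappa(\theta)$. ∎

## D Proof of Theorem 2

Fix a regular $\theta$, and let $\mu=\theta_{x^*}$ have saddle point $(\pi,q)$. Implicit constants in this proof may depend on $\theta,U,S,K$. We regard the rewards for the exploration step as drawn in advance, independently of the pilot and the contexts.

Except with probability $\exp(-\Omega(\delta^{-1/2}))$, the pilot satisfies $\|\tilde\theta-\theta\|_\infty\le r$. Condition on such a pilot. For small $\delta$, we have $\hat x=x^*$, and the pilot identifies the best arm in every context. By continuity of the saddle point at $\mu$, uniformly over these pilots,

$$\omega\to0,\qquad B\to\infty,\qquad\omega B\le\sqrt\omega\to0.$$

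The exploration step needs at most $K(\sqrt T/\delta+1)=o(T)$ visits to $x^*$. It is therefore completed except with probability $e^{-\Omega(T)}$. Also,

$$\delta^2\mathrm{CR}\le\sum_ag_a\sigma_a^{-2}+O(\delta).$$

The error $d=\mu-\hat\mu$ has the law of $\delta(\sigma'\circ Z+b)$, where $\sigma'_a=1/(\delta\sqrt{n_a})$ and $|\sigma'_a-\sigma_a|\le\delta^2B^3$. Hence $\|d\|_\infty\le r$ except with probability $\exp(-\Omega(\delta^{-1/2}))$. The loss $\mathcal L$ of Appendix C is bounded by a polynomial in $1/\delta$, so all the exceptional events contribute $o(1)$ to its mean.

Outside these events, each $x\ne x^*$ has $W_{\theta_x}(\hat\pi_x)\le V(\theta_x)+4r<V(\mu)$. Only $x^*$ therefore contributes to $\widetilde{\mathrm{SR}}$. Let $(\hat\pi,\hat q)$ be a saddle point at $\hat\mu$ whose first component is the output. The definition of $W$ and Lemma 1 give

$$W_\mu(\hat\pi)\le V(\hat\mu)+\max_ad_a-\langle\hat\pi,d\rangle,\qquad V(\mu)\ge V(\hat\mu)+\langle\hat q-\pi,d\rangle.$$

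Both $\mu$ and $\hat\mu$ lie within $2r$ of $\tilde\theta_{x^*}$, so $\|\pi-\hat\pi\|_1+\|q-\hat q\|_1\le\omega$. Subtracting yields

$$\widetilde{\mathrm{SR}}\le\ell_q(d)+\omega\|d\|_\infty.$$

The right side is nonnegative, so we may take its expectation without restricting to the good events. The conditional mean of $\mathcal L$ is thus at most $F(\sigma,b)+o(1)$.

On the planning box, $|F-\tilde F|=O(rB^2+\omega B)=o(1)$. The boxes exhaust the domain of $F$ as $B\to\infty$. By Lemma 2, $F(\sigma,b)\le\Gamma(\theta)+o(1)$, which proves the first claim. The second follows from (6). ∎

## E Proof of Theorem 3

### E.1 Lower bound

Put $\eta=512\epsilon\le\Delta/16$. Use the gaps in Section 5, with best mean $3/4$. The number of decoys is $k=K-1$ if $K\ge9$, and $k=1$ otherwise, so $k\ge K/8$.

**Lemma 3.** *There are numbers $v,t$ such that plain and marked contexts both have $V\le v$, and the following holds. Call a decoy $a$ covered if $\pi_a>t$, and suppose $W(\pi)\le v+\eta/32$. In a marked context, the marked decoy is covered. In a plain context, at most $k/2$ decoys are covered.*

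*Proof.* If $a$ is marked, (3) gives

$$W(\pi)\ge(\Delta/2+\eta)(1-\pi_a).\tag{8}$$

*Case $k\ge8$.* Take $v=(\Delta+\eta)/2$ and $t=\eta/(2\Delta)$. In a plain context, playing the best arm gives $W=\Delta/2$. In a marked context, moving mass $\eta/\Delta$ to the marked decoy gives $W\le v$.

If the marked decoy is uncovered, (8) gives $W\ge v+\eta/4-\eta^2/(2\Delta)>v+\eta/32$. In a plain context with total decoy mass $p$, (3) gives $W\ge\Delta/2+(1/2-1/k)\Delta p$. Covering more than $k/2\ge4$ decoys makes $p>2\eta/\Delta$, and hence $W>v+\eta/4$.

*Case $k=1$.* Take $v=3\Delta/8+\eta/2$ and $t=1/4+3\eta/(8\Delta)$. If the decoy has gap $g$, give it mass $(\Delta-g)/(2\Delta)$ and put the rest on the best arm. This yields $W=(\Delta^2-g^2)/(2\Delta)\le v$.

If the decoy is marked and uncovered, (8) gives $W\ge v+\eta/16-3\eta^2/(8\Delta)>v+\eta/32$. If it is unmarked and covered, (3) gives $W>\frac32\Delta t=v+\eta/16$. ∎

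Let $\nu$ be the prior under which each context is independently plain with probability $1/2$, and otherwise has a uniformly chosen marked decoy. Draw a uniform context $x$, a uniform decoy $a$, and the states of the other contexts from $\nu$.

Let $P$ be the joint law of these choices and the algorithm's run when $x$ is plain. Let $Q$ be the law when $a$ is marked in $x$. Consider the event

$$E=\{(x,a)\text{ is uncovered, and all marked decoys outside }x\text{ are covered}\}.$$

Call a run successful if $\widetilde{\mathrm{SR}}\le\eta/32$. By Markov's inequality, this has probability at least $15/16$ at every instance.

Under $P$, the decoy $a$ is independent of the run. Lemma 3 therefore gives $P(E)\ge15/32$.

Under $Q$, each pair $(\theta,x)$ has probability at most $2\nu(\theta)/S$, and the run depends only on $\theta$. Given $\theta$ and the run, $E$ holds for at most one $x$, and only if the run is unsuccessful. Hence $Q(E)\le1/(8S)$.

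Let $R=\sup_\theta\mathbb E_\theta[\mathrm{CR}]$. Under $P$, each pair $(\theta,x)$ also has probability at most $2\nu(\theta)/S$. Each pull of a decoy in a plain context costs $\Delta/2$, so $\mathbb E_PN_{x,a}\le4R/(\Delta Sk)$. The chain rule and data processing for relative entropy (as in Garivier et al., 2019) give

$$\frac{2\eta^2R}{\Delta Sk}\ge\frac{\eta^2}2\,\mathbb E_PN_{x,a}=D_{\mathrm{KL}}(P\|Q)\ge P(E)\ln\frac1{Q(E)}-\ln2\ge\frac{13}{32}\ln(2S).$$

This proves (a). All means lie in $[1/4,3/4]$, so for Bernoulli rewards the divergence per pull is at most $16\eta^2/3$, and only the constant changes.

### E.2 Upper bound

We combine successive elimination (Even-Dar et al., 2006) with the halving method of Kalyanakrishnan and Stone (2010). By (5), only about $\Delta/g$ arms with gap near $g$ can receive positive weight. Keeping that many arms at each scale avoids a factor $\ln K$. The proof uses only $1$-sub-Gaussian tails, so it covers both reward models.

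Run the following stages separately in each context, always with fresh samples.

**Stage A.** For $i=1,\dots,I=\lceil\log_2(1/\epsilon)\rceil$, put $\gamma_i=2^{-i}$ and pull each active arm $\lceil8\Lambda/\gamma_i^2\rceil$ times. Deactivate the arms whose average is more than $7\gamma_i$ below the largest, and call this set $\mathcal C_i$. Arms that are never deactivated are *kept*, with their phase-$I$ averages as estimates.

**Stage B.** If $\gamma_i\ge\Delta$, drop all of $\mathcal C_i$. Otherwise put $m=\lceil\Delta/\gamma_i\rceil\ge2$, $\lambda=\ln(eSm^2)$ and $\epsilon_j=(4/5)^j\epsilon$, and proceed as follows.

- In rounds $j=1,2,\dots$, while more than $4m$ arms of $\mathcal C_i$ remain, pull each $\lceil2(\lambda+j)/\epsilon_j^2\rceil$ times. Retain the empirically better half, rounded up, and drop the rest.
- Keep the survivors. Estimate each from $\lceil2\lambda/\epsilon^2\rceil$ pulls, and clip the estimate to within $\gamma_i$ of its phase-$i$ average.

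**Stage C.** Compute a saddle point $(\hat\pi,\hat q)$ for the kept arms and their estimates $\hat\mu$. This $\hat\pi$ is the output. In the remaining rounds, run MOSS with doubling, which has regret $O(\sqrt{Kn})$ over $n$ visits (Lattimore and Szepesvári, 2020, Theorem 9.1).

**Number of pulls.** Stage B uses $O(|\mathcal C_i|\lambda/\epsilon^2)$ pulls on $\mathcal C_i$, because $\sum_j(\lambda+j)(25/32)^j=O(\lambda)$. Since $\lambda=O(\Lambda)$, Stages A and B use $O(K\Lambda/\epsilon^2)$ pulls per context. By a Chernoff bound, all contexts complete them except with probability $\epsilon$. If they do not, the output is arbitrary. We again regard rewards as drawn in advance, so the events below do not depend on the arrival of contexts.

**Cumulative regret.** Let $G$ be the event that, in every context and phase $i$, all Stage A averages are within $\gamma_i$ of their means. A union bound gives $\Pr(G^c)\le\epsilon$. On $G$:

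- the best arm is never deactivated;
- arms in $\mathcal C_i$ have gap greater than $5\gamma_i$;
- arms active in phase $i$ have gap at most $18\gamma_i$.

Stage A therefore costs $O(SK\Lambda/\epsilon)$ on $G$. In Stage B,

$$\gamma_i\lambda\le\frac{2\Delta}m\ln(eSm^2)=O(\Delta\ln(2S)),$$

so the total cost is $O(D/\epsilon^2)$. The event $G^c$ adds $O(SK\Lambda/\epsilon)$ in expectation. Stage C adds $O(\sqrt{SKT})$ by the Cauchy–Schwarz inequality.

**Accuracy of Stage B.** Condition on an outcome of Stage A in $G$, and fix $z\ge1$. Call round $j$ good if none of the $m$ best remaining arms is underestimated by more than $z\epsilon_j$, and fewer than a quarter of the remaining arms are overestimated by more than $z\epsilon_j$. By a union bound and Markov's inequality, the round is bad with probability at most $(m+4)e^{-z^2(\lambda+j)}$.

Let $y_j$ be the $m$-th largest mean at the start of round $j$. We claim that in a good round, $y_j$ and the means of all arms dropped in that round are at most $y_{j+1}+2z\epsilon_j$.

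This is immediate if the $m$ best arms survive. Otherwise, let $a$ be the best dropped arm, whose mean $\mu_a$ is at least $y_j$. Every survivor has average at least $\mu_a-z\epsilon_j$. More than $m$ survivors are overestimated by at most $z\epsilon_j$, so $y_{j+1}\ge\mu_a-2z\epsilon_j$. This proves the claim.

The final estimates in the class are all within $z\epsilon$ of their means except with probability $8me^{-z^2\lambda}$. Clipping cannot increase their errors on $G$. The total failure probability for the class is at most

$$11me^{-z^2\lambda}\le\frac{11e^{-z^2}}{Sm}.$$

Within a context, the sum of $1/m$ over classes is at most $\sum_{\gamma_i<\Delta}\gamma_i/\Delta\le2$. So no class in any context fails, except with probability $22e^{-z^2}$. Since $\sum_j2\epsilon_j=8\epsilon$, each arm $a$ dropped by halving then has $m$ kept arms $b$ in its class with

$$\hat\mu_b\ge\mu_a-9z\epsilon.\tag{9}$$

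**Robust simple regret.** Work on this event, in a context with mean vector $\mu$. Define $\mu'$ to equal $\hat\mu$ on kept arms and $\mu_a-9z\epsilon$ on dropped arms. Then $\|\mu'-\mu\|_\infty\le9z\epsilon$.

Let $g'_a=\max_{b\text{ kept}}\hat\mu_b-\mu'_a$, and let $s=s(\hat\pi)\in[0,\Delta]$ be the quantity in (3) for the game on kept arms. The best arm is kept, with error at most $\gamma_I$. Together with the clipping, this shows that every arm in $\mathcal C_i$ has $g'_a>2\gamma_i$.

We claim that every dropped arm has $g'_a\ge s$. This is clear when $\gamma_i\ge\Delta$. Otherwise, suppose $g'_a<s$. The $m$ kept arms in (9) then have $g'_b<s$, which forces $\hat\pi_b>0$. Their gaps sum to more than $m\gamma_i\ge\Delta$, contradicting (5).

Restoring the dropped arms therefore changes neither minimum in (4). Hence $\hat\pi$ minimizes $W_{\mu'}$ over all distributions on the $K$ arms. By the Lipschitz property,

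$$W_\mu(\hat\pi)-V(\mu)\le4\|\mu'-\mu\|_\infty\le36z\epsilon.$$

This holds in every context, so $\widetilde{\mathrm{SR}}\le36z\epsilon$. Integrating the tail bound $22e^{-z^2}$ over $z\ge1$ gives an expected value of $O(\epsilon)$. Finally, $\widetilde{\mathrm{SR}}\le2$ always, so $G^c$ and incomplete runs add at most $4\epsilon$. This proves (b). ∎
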